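# Finding the symmetry group of an ILP from an ordered decision diagram in randomized quasipolynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry of an integer linear program (ILP) is a permutation of its variables that preserves its integer solutions and their objective values. Finding all symmetries is NP-hard, and existing methods compute the subgroups visible in the formulation or in the LP relaxation. We give a bounded-error randomized algorithm that finds the whole group in quasipolynomial time from an ordered decision diagram for the feasible set of a bounded ILP. No diagram is needed if the incidence graph of the ILP has polylogarithmic treewidth and its variable ranges and constraint coefficients are quasipolynomially bounded. Both results follow from a theorem about functions given by tree tensor networks. That theorem also gives a randomized quasipolynomial isomorphism test for Boolean functions given by ordered binary decision diagrams. The problem contains graph isomorphism already for binary ILPs with four equations and polynomially bounded coefficients. The main new ingredient is a quasipolynomial bound on the rank of a tensor across any Boolean combination of polylogarithmically many low-rank cuts.

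## 1. Introduction

Consider an ILP with integer data of the form

$$\min\ \mathbf c^\top x\quad\text{s.t.}\quad \mathbf Ax=\mathbf b,\quad \mathbf Bx\le \mathbf d,\quad x\in\{-u,\dots,u\}^n. \tag{1}$$

A permutation $g\in S_n$ acts on points by $(gx)_{g(i)}=x_i$. The *symmetry group* of ILP (1) consists of those $g$ for which $gx$ is feasible, with the same objective value as $x$, whenever $x$ is feasible. Branch-and-bound with isomorphism pruning [15] can exploit any subgroup of this group, and larger subgroups allow more pruning.

Finding the symmetry group is NP-hard [16]. Work on symmetry detection has therefore concentrated on the symmetries of a formulation [4, 16] or of a polyhedron [5]. Geyer, Bulutoglu and Ryan [11] used orthogonal projection matrices to find symmetries of the LP relaxation that equality constraints conceal, and applied them to the classification of orthogonal arrays. According to [6], the LP relaxation symmetry group is still the largest subgroup for which a practical method is known. It can be a proper subgroup even with one constraint besides the bounds. For example, exchanging the variables preserves the binary solutions of $2x_1+3x_2\le4$, but not its solutions in $[0,1]^2$.

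The NP-hardness comes from the difficulty of deciding feasibility. This leaves open whether the whole group can be found for ILPs that can be solved efficiently. We answer this question, in randomized quasipolynomial time, for ILPs whose feasible sets are described by a dynamic program of the following kind.

**Definition 1.** Let $\Sigma$ be a finite set and $n\ge3$. A *tree network* of *width* at most $w$ consists of:

1. a tree with leaves $1,\dots,n$ whose other vertices have degree three;
2. a set of at most $w$ states for each edge, equal to $\Sigma$ for each edge at a leaf;
3. a table of rational numbers at each internal vertex, indexed by the states of its three edges.

The network defines a function $f:\Sigma^n\to\mathbb Q$. To obtain $f(x)$, give the edge at leaf $i$ the state $x_i$, and sum the product of the table entries over all states of the other edges. Put $(gf)(x)=f(g^{-1}x)$ and $\operatorname{Sym}(f)=\{g\in S_n\mid gf=f\}$.

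**Theorem 1.** *There is a randomized algorithm that, given a tree network of width $w$ and encoding length $\beta$, runs in time $2^{(\log nw)^{O(1)}}\beta^{O(1)}$ and outputs generators of $\operatorname{Sym}(f)$ with probability at least $1-2^{-n}$.*

The *incidence graph* of ILP (1) joins each row of $\mathbf A$ and $\mathbf B$ to the variables that occur in it. An *ordered decision diagram* is a deterministic branching program that reads the variables at most once each, in a fixed order [3].

**Theorem 2.** *Let ILP (1) have encoding length $\beta$. Generators of its symmetry group can be found with probability at least $1-2^{-n}$*

1. *in time $2^{(\log nu\sigma)^{O(1)}}\beta^{O(1)}$, given an ordered decision diagram with $\sigma$ nodes for its feasible set;*
2. *in time $2^{(\tau\log nu\Delta)^{O(1)}}\beta^{O(1)}$, if its incidence graph has treewidth at most $\tau$ and the entries of $\mathbf A$ and $\mathbf B$ have absolute value at most $\Delta$.*

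*Here $u,\Delta,\tau\ge1$, and $\mathbf b,\mathbf c,\mathbf d$ are unrestricted.*

For quasipolynomially bounded $u$ and $\Delta$, part 2 gives quasipolynomial time for ILPs with polylogarithmically many constraints. It does so also for $N$-fold and two-stage stochastic ILPs with blocks of polylogarithmic size.

The closest earlier results are the following. Babai [2] solved graph isomorphism in quasipolynomial time. Thierauf [21] showed that isomorphism of read-once branching programs is not NP-hard unless the polynomial hierarchy collapses. Luks [14] gave a $2^{O(n)}$ algorithm for arbitrary Boolean functions. When every constraint involves few variables, symmetries can be read from the forbidden partial assignments on few variables [9], but this does not cover long constraints. We know of no earlier subexponential algorithm for the problem in Theorem 1, even for ordered binary decision diagrams. The difficulty is that there may be exponentially many solutions, while a symmetry need not respect the tree or the variable order.

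Our method starts with a supergroup of $\operatorname{Sym}(f)$ and shrinks it repeatedly. In Section 2, we construct the first supergroup. In Section 3, we bound the rank of a Boolean combination of cuts. In Section 4, we use this bound to show that a supergroup which is still too large is detected by a representation of small dimension. In Section 5, we state the method and prove Theorem 1. In Section 6, we apply it to ILPs and decision diagrams. In Section 7, we discuss its limitations.

Throughout the paper, logarithms have base 2, $\Omega=\{1,\dots,n\}$, and $\nu=\lceil\log nw\rceil$. From now on, *quasipolynomial* means at most $2^{\nu^{O(1)}}$.

## 2. Ranks of cuts and a first supergroup

Let $f\neq0$. We regard $f$ as a tensor with one factor $\mathbb Q^\Sigma$ for each *site* $i\in\Omega$. For $X\subseteq\Omega$, let $\mathbf F_X$ be the matrix of values of $f$ with rows indexed by $\Sigma^X$ and columns indexed by $\Sigma^{\Omega\setminus X}$. Let $S_X(f)$ be its column space, and put

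$$r_f(X)=\dim S_X(f),\qquad \kappa_f(X)=\log r_f(X).$$

We drop $f$ from the notation when it is clear. Applying linear maps at individual sites cannot increase these ranks. If $X$ and $Y$ are disjoint, then

$$S_{X\cup Y}\subseteq S_X\otimes S_Y. \tag{2}$$

Indeed, a column of $\mathbf F_{X\cup Y}$, written as a matrix, has its columns in $S_X$ and its rows in $S_Y$.

Deleting an edge of the tree divides its leaves into two sets. Let $\mathcal A$ be the family of all these sets. We use only three properties of the network.

- **(N1)** Each $A\in\mathcal A$ has $r(A)\le w$.
- **(N2)** For each $E\subseteq\Omega$ with $|E|\ge2$, some $A\in\mathcal A$ has $|E|/3\le|A\cap E|\le2|E|/3$.
- **(N3)** For given rational tables $z_i$, the sums $\sum_xf(x)\prod_iz_i(x_i)$ and $\sum_{x,y}f(x)f(y)\prod_iz_i(x_i,y_i)$ can be computed in polynomial time.

Property (N1) follows by summing over the state of the deleted edge, and (N3) follows by dynamic programming. If (N2) failed, we could direct each edge towards the side containing more than $2|E|/3$ points of $E$. A sink could not be a leaf, and each of its three branches would contain fewer than $|E|/3$ points of $E$, which is impossible.

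The next inequality is due to Cadney, Huber, Linden and Winter [7].

**Lemma 1.** *We have $\kappa(X)=\kappa(\Omega\setminus X)$, and both $\kappa(X\cap Y)$ and $\kappa(X\cup Y)$ are at most $\kappa(X)+\kappa(Y)$.*

**Proof.** The first statement is transposition. Choose $r(X)$ columns of $\mathbf F_X$ that span $S_X$. Write each as a matrix with rows indexed by $\Sigma^{X\cap Y}$ and columns indexed by $\Sigma^{X\setminus Y}$. Each is a submatrix of $\mathbf F_Y$, and their column spaces together span $S_{X\cap Y}$. Hence $r(X\cap Y)\le r(X)r(Y)$. Taking complements gives the bound for unions. ∎

We also need a linear form of the Sauer–Shelah lemma. It is closely related to rank concentration in polynomial identity testing [1].

**Definition 2.** A subspace $S\subseteq V_1\otimes\cdots\otimes V_p$ *shatters* $P\subseteq\{1,\dots,p\}$ if there are linear maps $V_i\to\mathbb Q^2$ for $i\in P$ and $V_i\to\mathbb Q$ for $i\notin P$ whose tensor product maps $S$ onto $(\mathbb Q^2)^{\otimes P}$.

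**Lemma 2.** *If $\dim V_i\le q$ for all $i$ and $S$ shatters no set of size $L\ge1$, then $\dim S\le(pq)^{L-1}$.*

**Proof.** Subsets of shattered sets are shattered, and $\sum_{i<L}\binom pi(q-1)^i\le(pq)^{L-1}$. It therefore suffices to prove

$$\dim S\le\sum_{P\text{ shattered by }S}(q-1)^{|P|}.$$

We use induction on $p$. The cases $p=0$ and $S=0$ are clear.

Choose a functional $\lambda_0$ on $V_p$ that maximizes the dimension of $S_0=\lambda_0S$. Extend it to a basis $\lambda_0,\lambda_1,\dots$ of $V_p^*$. Let $S'$ be the kernel of $\lambda_0$ on $S$, and put $S_j=\lambda_jS'$ for $j\ge1$. Then

$$\dim S\le\dim S_0+\sum_{j\ge1}\dim S_j.$$

Moreover, $S_j\subseteq S_0$. Otherwise $(\lambda_0+\eta\lambda_j)S$ would have larger dimension than $S_0$ for small rational $\eta\ne0$.

Every set shattered by $S_0$ is shattered by $S$. Suppose that $S_j$, with $j\ge1$, shatters $P$ by means of a map $\Phi$. Then $\Phi S_0$ is also the whole target space. Under $\Phi\otimes(\lambda_0,\lambda_j)$, the image of $S'$ is the whole second summand, and the image of $S$ projects onto the first. Hence $S$ shatters $P\cup\{p\}$. The induction hypothesis finishes the proof. ∎

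**Definition 3.** Let $\ell$ be a positive integer. A pair $(P,Q)$ of disjoint subsets of $\Omega$ is an *$\ell$-witness* if $|P|=\ell\nu$, $|Q|=\ell$, and applying suitable functionals at all other sites gives a tensor $h$ with $r_h(P)\ge2^\ell$. A set $X$ *splits* the witness if $P\subseteq X$ and $Q\cap X=\emptyset$.

**Lemma 3.** *If $X$ splits an $\ell$-witness, then $\kappa(X)\ge\ell$. If $\kappa(X)\ge\ell\nu^2$, then $X$ splits an $\ell$-witness.*

**Proof.** The first statement holds because functionals do not increase rank.

In the second, $\dim S_X\ge(nw)^{\ell\nu}$. By Lemma 2, $S_X$ shatters a set $P\subseteq X$ of size $\ell\nu$. After applying the corresponding maps on $X$, we have a matrix of rank $2^{\ell\nu}\ge(nw)^\ell$. Its row space shatters a set $Q\subseteq\Omega\setminus X$ of size $\ell$. Applying these maps as well leaves rank $2^\ell$. Omitting the maps at the sites of $P\cup Q$ cannot decrease the rank. ∎

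Let $G_0\le S_n$ be the group preserving the set of all $\nu$-witnesses of $f$.

**Lemma 4.** *We have $\operatorname{Sym}(f)\le G_0$, and $\kappa_f(gA)<\nu^3$ for all $g\in G_0$ and $A\in\mathcal A$.*

**Proof.** A symmetry sends witnesses to witnesses. If $\kappa(gA)\ge\nu^3$, then $gA$ splits a $\nu$-witness, and hence so does $A$. This gives $r(A)\ge2^\nu>w$, contrary to (N1). ∎

## 3. The rank of a Boolean combination of cuts

Sets $A_1,\dots,A_m$ divide $\Omega$ into *cells*, where two sites share a cell if they belong to the same $A_j$. Lemma 1 bounds $\kappa$ on a single cell. On a union of cells, its bound grows with the number of cells. The following theorem removes this dependence.

**Theorem 3.** *Let $k$ be a positive integer, and let $\kappa(A_j)\le k$ for $j=1,\dots,m$. Then every union $B$ of cells satisfies $\kappa(B)=O(m^6k^5\nu^4)$, with an absolute implied constant.*

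We first prove two lemmas.

**Lemma 5.** *Let $\mathbf M=\sum_{a=1}^{p}\mathbf U_a\otimes \mathbf V_a$ with $p\le W$. If every matrix in $\mathbf U_1+\operatorname{Span}(\mathbf U_2,\dots,\mathbf U_p)$ has rank at least $\alpha\ge1$, then*

$$\operatorname{rank}\mathbf M\ge\frac{\alpha\operatorname{rank}\mathbf V_1}{2W^3}.$$

**Proof.** Put $t=\lceil\alpha/(2W^2)\rceil$. We construct vectors $x_{s,b},y_{s,b}$, for $s\le t$ and $b\le W$, such that

$$\sum_{b}x_{s,b}^\top \mathbf U_a\,y_{s',b}=\begin{cases}1&\text{if }s=s'\text{ and }a=1,\\0&\text{otherwise.}\end{cases} \tag{3}$$

At step $s$, restrict to the vectors $x,y$ satisfying $x^\top\mathbf U_ay_{s',b}=0$ and $x_{s',b}^\top\mathbf U_ay=0$ for all $a$, $b$ and $s'<s$. Both subspaces have codimension at most $(s-1)W^2$. Since $\alpha>2(s-1)W^2$, the restricted bilinear form $\mathbf U_1$ is not in the span of the other restricted forms.

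Hence $(1,0,\dots,0)$ lies in the span of the vectors $(x^\top\mathbf U_ay)_{a\le p}$, and is a combination of at most $W$ of them. Absorbing the coefficients into the vectors $x$ completes step $s$.

Equation (3) gives matrices $\mathbf X,\mathbf Y$ such that $\mathbf X^\top(\mathbf I_W\otimes\mathbf U_a)\mathbf Y$ is $\mathbf I_t$ for $a=1$ and zero otherwise. Thus $\mathbf I_t\otimes\mathbf V_1$ is obtained from $\mathbf I_W\otimes\mathbf M$ by left and right multiplication. So $t\operatorname{rank}\mathbf V_1\le W\operatorname{rank}\mathbf M$. ∎

**Lemma 6.** *Let $h$ be a non-zero tensor with $r_h(A)\le W$. For $i=1,\dots,W+1$, let $X_i\subseteq A$, let $Y_i$ be disjoint from $A$, and suppose that $r_h(X_i\cup Y_i)\ge R$. Then $r_h(X_j\cup Y_i)\ge R/(2W^5)$ for some $i\ne j$.*

**Proof.** Fix $i$. Choose a basis $u_1,u_2,\dots$ of $S_A(h)$ greedily, so that $u_a$ has the least rank across $X_i$ among the elements outside $\operatorname{Span}(u_1,\dots,u_{a-1})$. Write $h=\sum_au_a\otimes v_a$.

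Every element of $u_a+\operatorname{Span}(u_b:b\ne a)$ lies outside $\operatorname{Span}(u_1,\dots,u_{a-1})$. So Lemma 5 applies to each term, with $\alpha=r_{u_a}(X_i)$. Also,

$$R\le\sum_ar_{u_a}(X_i)\,r_{v_a}(Y_i).$$

Select a largest term of this sum, and put $\alpha_i=r_{u_a}(X_i)$ and $v^{(i)}=v_a$. Then

$$\alpha_i\,r_{v^{(i)}}(Y_i)\ge\frac RW,\qquad r_h(X_i\cup Y)\ge\frac{\alpha_i\,r_{v^{(i)}}(Y)}{2W^3}\quad\text{for all }Y\text{ disjoint from }A. \tag{4}$$

Renumber so that $\alpha_1\ge\alpha_2\ge\cdots$. The non-zero tensors $v^{(i)}$ all lie in the row space of the matrix of $h$ across $A$, which has dimension at most $W$. Hence some $v^{(i)}$ is a combination of its at most $W$ predecessors. By subadditivity of rank, some $j<i$ has $r_{v^{(j)}}(Y_i)\ge r_{v^{(i)}}(Y_i)/W$. Now apply (4) and $\alpha_j\ge\alpha_i$. ∎

We use McDiarmid's inequality [17] in the following form. Suppose that $Z$ depends on at most $N$ independent variables, and that changing one of them changes $Z$ by at most $2\lambda$. Then each of the events $Z\ge\mathbb EZ+s$ and $Z\le\mathbb EZ-s$ has probability at most $\exp(-s^2/(2\lambda^2N))$.

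**Proof of Theorem 3.** Put $\ell=\lfloor\kappa(B)/\nu^2\rfloor$. We may assume that $\ell\ge1$. By Lemma 3, $B$ splits an $\ell$-witness $(P,Q)$. Replace $f$ by the tensor $h$ of this witness, and intersect all sets with $P\cup Q$. There are now $N\le2\ell\nu$ sites, the bounds $\kappa(A_j)\le k$ still hold, and $P$ is a union of cells with $\kappa(P)\ge\ell$.

Let $\mathcal P_j$ be the partition into the cells of $A_1,\dots,A_j$. By Lemma 1, each of these cells has $\kappa\le\lambda:=mk$. Let $e_j$ be the mean of $\kappa$ on a uniformly random union of cells of $\mathcal P_j$. Then $e_0=0$. We claim that

$$e_j\le e_{j-1}+13\lambda\sqrt k\,N^{2/3}. \tag{5}$$

For unions $X,Y$ of cells of $\mathcal P_{j-1}$, put

$$Z(X,Y)=\kappa\big((X\cap A_j)\cup(Y\setminus A_j)\big).$$

Adding or removing one cell in $X$ or in $Y$ changes $Z$ by at most $\lambda$.

Define a distribution $\mu_t$ on pairs $(X,Y)$ by treating the cells independently. With probability $2^{-t}$, the memberships of a cell in $X$ and $Y$ are independent fair bits. Otherwise they are one common fair bit. Under $\mu_0$, the mean of $Z$ is $e_j$. Under $\mu_t$, it is at most $e_{j-1}+\lambda N2^{-t}$, because $Z(X,X)=\kappa(X)$.

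Put $W=2^k$, $\theta=e_j-2\lambda\sqrt N$, and $\pi_t=\Pr_{\mu_t}[Z\ge\theta-6kt]$. McDiarmid's inequality gives $\pi_0\ge1/2$. We show that

$$\pi_{t+1}\ge\pi_t^2/(2W^2). \tag{6}$$

Condition $\mu_t$ on the set of cells where $X$ and $Y$ differ, and on their common memberships elsewhere. Let $(X,Y)$ and $(X',Y')$ be conditionally independent samples. Each cell lies in the set of differences with probability $2^{-t-1}$, and on this set the memberships in $X$ and $Y'$ are independent fair bits. So $(X,Y')$ has distribution $\mu_{t+1}$.

Let $p$ be the conditional probability of the event $Z\ge\theta-6kt$. Among any $W+1$ samples satisfying this event, Lemma 6 finds $i\neq i'$ with $Z(X_i,Y_{i'})\ge\theta-6k(t+1)$, since $2W^5\le2^{6k}$. By symmetry, for independent such samples a specified ordered pair has this property with probability at least $1/(W(W+1))$. Hence $Z(X,Y')\ge\theta-6k(t+1)$ has conditional probability at least $p^2/(2W^2)$. Averaging and Jensen's inequality give (6).

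It follows that $\pi_t\ge(4W^2)^{-2^t}\ge\exp(-3k2^t)$. Comparing this with McDiarmid's inequality under $\mu_t$ gives

$$e_j-2\lambda\sqrt N-6kt\le e_{j-1}+\lambda N2^{-t}+\lambda\sqrt{6kN2^t}.$$

Taking $t=\lceil(\log N)/3\rceil$ proves (5).

Finally, let $X$ be a uniformly random union of cells of $\mathcal P_m$. Then so is $X'=X\triangle P$. Since $P=(X\setminus X')\cup(X'\setminus X)$, Lemma 1 gives $\kappa(P)\le2\kappa(X)+2\kappa(X')$. Therefore

$$\ell\le4e_m\le52\,m^2k^{3/2}(2\ell\nu)^{2/3}.$$

Thus $\ell=O(m^6k^5\nu^2)$. The original value of $\kappa(B)$ is less than $(\ell+1)\nu^2$, and the theorem follows. ∎

## 4. Detecting a supergroup that is too large

Fix a group $G\le G_0$. As in [11], we represent a subspace by a matrix that does not depend on a choice of basis. Here we use the Gram matrix

$$\Gamma_X(f)=\mathbf F_X\mathbf F_X^\top,$$

whose column space is $S_X(f)$. If $Y\subseteq X$, then $\Gamma_Y(f)$ is a fixed linear function of $\Gamma_X(f)$, namely its partial trace. Constraining a tensor through such local subspaces is familiar from the theory of matrix product states [10].

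**Definition 4.** A set $X$ is *settled* if $\Gamma_X(gf)=\Gamma_X(f)$ for all $g\in G$.

Subsets of settled sets are settled. If $X$ is settled, then $S_X(gf)=S_X(f)$ for all $g\in G$. If $\Omega$ is settled, then $gf=\pm f$ for all $g\in G$.

We look for an unsettled set with a small orbit whose Gram matrices span a small space. Put

$$\delta=\frac1{400\nu},\qquad T=14\nu,\qquad\epsilon=\frac{\delta}{T+1},\qquad m_0=\lceil2\nu/\epsilon\rceil.$$

Let $K\ge\nu$ be an integer bound supplied by Theorem 3 for $m=Tm_0$ and $k=\nu^3$, and put $L=K+1$. All these parameters are bounded by polynomials in $\nu$.

For $H\le G$ and $A\in\mathcal A$, define

$$d_{H,A}(x,y)=\Pr_{h\in H}\big[\text{exactly one of the sites }x,y\text{ lies in }hA\big].$$

This is an $H$-invariant pseudometric on $\Omega$. It can be computed from the orbits of $H$ on pairs. We write $d(x,Z)=\min_{z\in Z}d(x,z)$.

**Definition 5.** A *description* of length $t\le T$ is a sequence of triples $(A_j,Z_j,\psi_j)$, $j=1,\dots,t$. Here $A_j\in\mathcal A$, $Z_j\subseteq\Omega$, $1\le|Z_j|\le L$, and $\psi_j(s)$ is one of the functions $s$, $s-2\delta$ and $2\delta-s$.

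Let $H_j$ be the pointwise stabilizer of $Z_1\cup\dots\cup Z_j$ in $G$, with $H_0=G$. Put $d_j=d_{H_{j-1},A_j}$ and $\phi_j(x)=\psi_j(d_j(x,Z_j))$. The *region* $B$ and the *envelope* $E$ of the description are

$$B=\{x\mid\phi_j(x)\le t\epsilon\text{ for all }j\le t\},\qquad E=\{x\mid\phi_j(x)<\delta\text{ for all }j\le t\}.$$

There are quasipolynomially many descriptions. We have $B\subseteq E$, and both sets are $H_t$-invariant. In particular, the $G$-orbit of a region has at most $n^{LT}$ members. The empty description has $B=E=\Omega$.

The next lemma uses the ball-growing argument of Leighton and Rao [13].

**Lemma 7.** *Let $E$ be $H$-invariant with $|E|\ge2$, let $A$ be given by (N2), and put $d=d_{H,A}$. Then one of the following holds.*

1. *For every $Z$ with $1\le|Z|\le L$, at most $0.9|E|$ points of $E$ satisfy $d(x,Z)<\delta$.*
2. *For some $Z$ with $1\le|Z|\le L$, at least $0.05|E|$ points of $E$ satisfy $d(x,Z)<\delta$, and at least $0.05|E|$ points of $E$ satisfy $d(x,Z)>3\delta$.*

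**Proof.** Every $hA$ contains between a third and two thirds of $E$. Hence $\sum_{x\in E}d(z,x)\ge|E|/3$ for every site $z$. Since $d\le1$, a ball of radius $1/6$ contains at most $0.8|E|$ points of $E$.

Suppose that statement 1 fails for a set $Z_0$. Assign each point of $E$ at distance less than $\delta$ from $Z_0$ to a nearest element of $Z_0$. The *weight* of an element of $Z_0$ is the number of points assigned to it. Discard the elements of weight zero.

Repeat the following while elements remain. Choose a remaining $z$, and let $\omega_i$ be the remaining weight within distance $4\delta i$ of $z$. Take the least $i\ge0$ with $\omega_{i+1}\le1.05\,\omega_i$. Make the remaining elements within distance $4\delta i$ a *cluster*, and remove all elements within distance $4\delta(i+1)$.

Since $1.05^i\le n$, we have $i\le15\nu$. The points assigned to a cluster therefore lie in a ball of radius $61\nu\delta<1/6$. So each cluster has weight at most $0.8|E|$. The clusters have total weight at least $0.9|E|/1.05>0.85|E|$, and distinct clusters are more than $4\delta$ apart.

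If some cluster has weight at least $0.05|E|$, let $Z$ be that cluster. Otherwise, let $Z$ be a union of clusters of total weight between $0.05|E|$ and $0.1|E|$. In both cases the other clusters have weight at least $0.05|E|$, and their assigned points are more than $3\delta$ from $Z$. ∎

**Theorem 4.** *If $\Omega$ is not settled, then there is an unsettled region $B$ with*

$$\dim\operatorname{Span}\{\Gamma_B(gf)\mid g\in G\}\le(n2^K)^{2K}. \tag{7}$$

**Proof.** Consider a description of length $t<T$ whose envelope $E$ has at least two points. Apply Lemma 7 with $H=H_t$, and define the *children* of the description by appending one triple.

- In case 1, append $(A,Z,s)$ for any $Z$ with $1\le|Z|\le L$.
- In case 2, append $(A,Z,s-2\delta)$ or $(A,Z,2\delta-s)$, with $Z$ given by the lemma.

In both cases the envelope of every child has at most $0.95|E|$ points.

Start with the empty description, and pass to a child with an unsettled region for as long as possible. Since $0.95^Tn<1$, the length limit $T$ is never an obstruction. We reach a description of length $t$ with an unsettled region $B$. If its envelope has at most one point, the dimension in (7) is at most $w^2$ and we are done. Otherwise the regions of all its children are settled.

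Let $d_{t+1}$ be the pseudometric used for the children. For each $j\le t+1$, choose $m_0$ independent random translates $hA_j$ with $h\in H_{j-1}$. A pair of sites with $d_j(x,y)>\epsilon$ is separated by none of them with probability less than $e^{-\epsilon m_0}\le n^{-2}$. We can therefore fix the translates so that every cell of the whole collection has diameter at most $\epsilon$ in each of $d_1,\dots,d_{t+1}$. By Lemma 4 and Theorem 3,

$$r_f(Y)\le2^K\quad\text{for every union }Y\text{ of cells}. \tag{8}$$

Let $C$ be the union of the cells that meet $B$. Since $\phi_j$ is 1-Lipschitz for $d_j$, we have $\phi_j\le(t+1)\epsilon$ on $C$ for all $j\le t$. Put

$$S=\sum_{g\in G}S_C(gf).$$

We show that $\dim S\le(n2^K)^K$.

*Case 1.* Let $Y$ be a union of at most $L$ cells of $C$, and let $Z$ contain one point from each of them. Then $Y$ lies in the region of the child defined by $Z$. Hence $Y$ is settled.

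By (2), $S$ lies in the tensor product of the spaces $S_Y(f)$, where $Y$ ranges over the single cells of $C$. By (8), these spaces have dimension at most $2^K$. Now let $Y$ be a union of $L$ cells of $C$. Applying functionals on the other cells sends every $S_C(gf)$ into $S_Y(gf)=S_Y(f)$, whose dimension is less than $2^L$. Thus $S$ shatters no set of $L$ cells, and Lemma 2 gives the bound.

*Case 2.* Let $C_1$ be the union of the cells of $C$ containing a point with $d_{t+1}(x,Z)\le2\delta$, and put $C_2=C\setminus C_1$. Then $C_1$ lies in the region of the first child and $C_2$ in that of the second. Both are settled. By (2) and (8), $S\subseteq S_{C_1}(f)\otimes S_{C_2}(f)$ has dimension at most $4^K\le(n2^K)^K$.

In both cases every $\Gamma_C(gf)$ lies in $S\otimes S$. Taking the partial trace from $C$ to $B$ gives (7). ∎

## 5. A method for finding the symmetry group of a tree network

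We use three published results on permutation groups.

- **(G1)** Given generators of a permutation group on $N$ points and a coloring of the points, generators of the color-preserving subgroup can be found in time $2^{(\log N)^{O(1)}}$ [2].
- **(G2)** For permutation groups given by generators, membership, pointwise stabilizers, reduced generating sets and random elements can be computed in polynomial time. So can a minimal normal subgroup of a quotient group [12, 20].
- **(G3)** There is an absolute constant $c$ such that a non-abelian simple group with a proper subgroup of index at most $n$ is either alternating of degree at most $n$ or has order at most $n^{c\log n}$ [8].

Statement (G3) depends on the classification of finite simple groups. It applies to every non-abelian simple quotient of a subgroup of $S_n$: the first proper image of a term in a chain of point stabilizers has index at most $n$.

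The next lemma converts a small representation into a small permutation action. Its proof follows the usual reductions of Clifford theory.

**Lemma 8.** *Let $G\le S_n$ act linearly on a non-zero rational space $U$ of dimension at most $D$. Suppose that the matrix of any element can be computed in time $\gamma$. Then a non-zero vector of $U$ whose orbit has size $2^{O(\log^3nD)}$ can be found in expected time $2^{(\log nD)^{O(1)}}\gamma^{O(1)}$.*

**Proof.** We maintain a subgroup $H$, a cyclotomic field $\mathbb Q(\zeta_M)$, and a non-zero $H$-invariant subspace $U'\subseteq U\otimes\mathbb Q(\zeta_M)$. Initially $H=G$, $M=1$ and $U'=U$.

Suppose that $H$ does not act on $U'$ by scalars. Using (G2), ascend a chief series of $H$ to its first term $N$ that does not act by scalars. Let $N^-$ be the previous term. The elements of $N$ acting by scalars form a normal subgroup of $H$, so they are exactly the elements of $N^-$. Note that a permutation of prime-power order in $S_n$ has order at most $n$.

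*Case 1: the image of $N$ is abelian.* For some prime $p$, its Sylow $p$-subgroup is not scalar. This subgroup is generated by the images of the $p$-parts of the generators of $N$, so its exponent is at most $n$. Adjoin the corresponding root of unity. The subgroup has between 2 and $D$ common eigenspaces, and $H$ permutes them. Replace $U'$ by a smallest one and $H$ by its stabilizer.

*Case 2: the image of $N$ is not abelian.* Let $N_1/N^-$ be a minimal normal subgroup of $N/N^-$. We find an element $x\in N_1\setminus N^-$ of prime-power order such that $xN^-$ has at most

$$J=D^2+n^{O(\log n)}$$

conjugates under $H$.

First suppose that $N/N^-$ is abelian. The elements of $N$ with central image form a proper subgroup of $N$ that contains $N^-$ and is normal in $H$. So this subgroup is $N^-$. Commutators in $N$ act by scalars. Hence representatives of distinct cosets of $N^-$ give operators that are eigenvectors, with distinct characters, for conjugation by $N$. These operators are linearly independent, so $|N/N^-|\le D^2$. Any $x$ will do.

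Otherwise $N/N^-$ is a product of at most $n$ non-abelian simple groups, permuted by $H$, and $N_1/N^-$ is one of them. By (G3), any $x$ will do unless this factor is alternating of degree $a$ with $8\le a\le n$. In that case it suffices that $xN^-$ be a 3-cycle. Choose $b\in\{a-6,\dots,a-3\}$ coprime to 6. A proportion at least $1/(9a)$ of the alternating group consists of one 3-cycle, one $b$-cycle and fixed points. The 3-part of such an element is a 3-cycle.

In every subcase, a random element of $N_1$ has a suitable prime-power part $x$ with probability at least $1/(9n)$. Conjugates of $x$ in the same coset of $N^-$ act as scalar multiples of one another, and the order of the scalar divides that of $x$. So the operator of $x$ on $U'$ is non-scalar and has at most $nJ$ conjugates. We sample until orbit enumeration confirms these two properties. Then we adjoin the eigenvalues of $x$, replace $H$ by the centralizer of this operator, and replace $U'$ by a smallest eigenspace.

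Each round at least halves $\dim U'$, multiplies $M$ by at most $n$, and multiplies $[G:H]$ by at most $nJ$. The new subgroup is obtained from the enumerated orbit by Schreier's lemma. The space $U'$ is always cut out by eigenvector equations for the original matrices, so all linear algebra has the required bit complexity.

After at most $\log D$ rounds, $H$ acts on $U'$ by roots of unity, of which the field contains at most $2M$. A non-zero vector of $U'$ then has an orbit of size at most $2M[G:H]=2^{O(\log^3nD)}$. Expand this vector in a rational basis of the field. Any non-zero coefficient is a vector of $U$ whose orbit is no larger. ∎

To apply Lemma 8, we encode Gram matrices as polynomials. Given $G$, the *test polynomials* are

$$v_0=\sum_xf(x)\prod_{i\in\Omega}z_{i,x_i}\qquad\text{and}\qquad v_B=\sum_{Y\in GB}\ \sum_{x,y\in\Sigma^Y}\Gamma_Y(f)_{x,y}\prod_{i\in Y}z_{i,x_i,y_i},$$

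where $B$ ranges over the regions and $GB$ is the orbit of $B$. The group acts on the first index of the indeterminates. For $g\in G$, applying $g$ to a test polynomial has the same effect as replacing $f$ by $gf$. In particular, $G$ fixes $v_B$ if and only if $B$ is settled.

Put $D=n^{LT}(n2^K)^{2K}$, which is quasipolynomial.

---

**Method 1.** Computing $\operatorname{Sym}(f)$ from a tree network

1. **Input** a tree network for $f$.
2. **If** $\sum_xf(x)^2=0$, **output** $S_n$ and stop.
3. **Compute** all $\nu$-witnesses, and **set** $G:=G_0$.
4. **While** some generator of $G$ does not fix $v_0$, **do** Steps 5–7.
5. **Find** a test polynomial $v$ not fixed by $G$ such that $V=\operatorname{Span}(Gv)$ has dimension at most $D$.
6. **Apply** Lemma 8 to $U=\sum_{g\in G}(g-1)V^*$, obtaining a functional $\xi\ne0$.
7. **Color** each $\eta\in G\xi$ by $\eta(v)$, and **replace** $G$ by the subgroup preserving this coloring.
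8. **Output** $G$.

---

**Proof of Theorem 1.** We first assume that every step is carried out correctly. We show that $\operatorname{Sym}(f)\le G\le G_0$ holds throughout, and that each iteration makes $G$ smaller. The inclusions hold initially by Lemma 4.

Step 5 succeeds. If $\Omega$ is settled, then $v_0$ is not fixed and its orbit spans a line. Otherwise, take the region $B$ from Theorem 4. Bound (7) also holds for each of its at most $n^{LT}$ translates. Hence the orbit of $v_B$ spans a space of dimension at most $D$.

In Step 6, $U\ne0$ because $G$ acts non-trivially on $V$. Averaging over $G$ annihilates $U$, so $\xi$ is not fixed by $G$.

The coloring in Step 7 is not constant. If it were, then $(g\xi)(hv)=(h^{-1}g\xi)(v)$ would be independent of $g,h\in G$. Since the vectors $hv$ span $V$, the functional $\xi$ would be fixed. As $G$ is transitive on $G\xi$, Step 7 produces a proper subgroup. This subgroup contains $\operatorname{Sym}(f)$, because every symmetry fixes $v$.

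There are therefore at most $\log n!$ iterations. At termination $G$ fixes $v_0$, so $G=\operatorname{Sym}(f)$.

It remains to implement the steps. We use the Schwartz–Zippel lemma [19]: a non-zero polynomial of degree $e$ vanishes with probability at most $e/R$ when its variables are chosen independently and uniformly from $\{1,\dots,R\}$.

In Step 3, there are quasipolynomially many pairs $(P,Q)$, each with a matrix of quasipolynomial size. By (N3), we can compute this matrix after applying random functionals at the other sites. Applying the lemma to a minor of order $2^\nu$ shows that this decides, with high probability, whether $(P,Q)$ is a witness. Then (G1), applied to the action of $S_n$ on the sites and the pairs, gives $G_0$.

In Step 5, we enumerate all descriptions, their regions and the orbits of these regions. By (N3), any translate of a test polynomial can be evaluated at a given point within the required time. For $v_B$, we use the identity table at the sites outside $Y$.

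The linear relations among $s$ such translates are found by evaluating them at $s$ independent random points. Indeed, for linearly independent polynomials, the determinant of evaluations at independent indeterminate points is a non-zero polynomial. Starting from $v$, we apply generators to a growing basis until its span is invariant or its size exceeds $D$. In the first case we have a basis of $V$ consisting of translates of $v$. The same procedure then gives the matrix of any element of $G$ and performs the test in Step 4.

Step 6 is Lemma 8. Step 7 is (G1), applied to the action on $\Omega\sqcup G\xi$.

A quasipolynomial function of a quasipolynomial quantity is quasipolynomial. Thus the total time is $2^{\nu^{O(1)}}\beta^{O(1)}$, and there are quasipolynomially many random trials. By choosing the evaluation ranges and the cutoffs for sampling large enough, we make the total failure probability at most $2^{-n}$ within the same time bound. ∎

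## 6. Application to ILPs and decision diagrams

**Proof of Theorem 2.** Put $\Sigma=\{-u,\dots,u\}$. We first construct a network for the indicator function $\chi$ of the feasible set. Vertices of degree one or two that carry tables may be allowed temporarily, since they can be summed into a neighboring table.

For part 1, attach the variables, in order, to a path. The state on an edge of the path is the node of the diagram reached after reading the preceding variables. The tables check the start, the transitions and acceptance. The width is at most $\max(\sigma,2u+1)$.

For part 2, compute a tree decomposition of the incidence graph of width $O(\tau)$ in time $2^{O(\tau)}\beta^{O(1)}$ [18]. By adding bags, we may assume that it is rooted, has maximum degree three, and has a separate non-root leaf with bag $\{x_i\}$ for each $i$. Charge each non-zero term of each constraint to one bag containing both the constraint and the variable.

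The state on a tree edge lists the value of each variable common to its two bags. For each common constraint, it also lists the sum of the terms charged below the edge. All these integers have absolute value at most $nu\Delta$. At each bag other than the variable leaves, the table entry is 1 if the following conditions hold, and 0 otherwise:

- the incident states agree on their common variables;
- each sum passed upwards equals the sums received plus the terms charged at the bag;
- each constraint for which this is the highest bag is satisfied.

A feasible point has exactly one assignment of states satisfying all tables, and an infeasible point has none. This gives a network for $\chi$ of width $(2nu\Delta+1)^{O(\tau)}$.

To include the objective, put $c_0=1+u\max_i|c_i|$ and

$$f(x)=\chi(x)\sum_{i=1}^n(c_ix_i+c_0).$$

Root the network at an internal vertex. Add one bit to each internal edge, recording whether the summation index $i$ lies below it. This gives a network for $f$ of at most twice the width. The function $f$ is positive exactly on the feasible set, where it equals $\mathbf c^\top x+nc_0$. Hence $\operatorname{Sym}(f)$ is the symmetry group of ILP (1), and Theorem 1 applies. ∎

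The method also compares two functions, whose networks may use unrelated trees.

**Corollary 1.** *Given tree networks of width at most $w$ for $f_1,f_2:\Sigma^n\to\mathbb Q$, one can decide whether $gf_1=f_2$ for some $g\in S_n$, and find such a $g$, within the time and error bounds of Theorem 1. In particular, isomorphism of Boolean functions given by ordered binary decision diagrams can be tested in bounded-error randomized quasipolynomial time.*

**Proof.** Zero functions are recognized by (N3), so assume that both functions are non-zero. Add a symbol $*$ to $\Sigma$. Define $f$ on $2n$ variables by $f(x,*^n)=f_1(x)$ and $f(*^n,y)=f_2(y)$ for $x,y\in\Sigma^n$, and let $f$ vanish elsewhere.

To obtain a network for $f$, give every edge an extra state $*$, which each table forces on all or none of its edges, with entry 1 when all are $*$. Then subdivide one edge in each tree, and join the new vertices by an edge whose state selects the tree that carries $*$. The width is $O(w)$.

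Every symmetry of $f$ preserves or exchanges the two sets of $n$ variables. One that exchanges them exists exactly when $f_1$ and $f_2$ are isomorphic. In that case some generator exchanges them, and its restriction to the first set is the required $g$. ∎

The last result shows that a polynomial bound in Theorem 2 would give a randomized polynomial-time algorithm for graph isomorphism.

**Proposition 1.** *Finding the automorphism group of a graph reduces in polynomial time to finding the symmetry group of a binary ILP with four equations and polynomially bounded coefficients.*

**Proof.** Let the vertices be $1,\dots,p$. Use a binary variable $x_i$ for each vertex and a binary variable $y_{ij}$ for each edge. Minimize zero subject to

$$\sum_ix_i=2,\qquad\sum_{ij}y_{ij}=1,\qquad\sum_ii\,x_i=\sum_{ij}(i+j)y_{ij},\qquad\sum_ii^2x_i=\sum_{ij}(i^2+j^2)y_{ij}.$$

The sum and the sum of squares determine an unordered pair. So the solutions are exactly the indicator vectors of the triples $\{x_i,x_j,y_{ij}\}$.

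The automorphism problem reduces to graphs of minimum degree at least two. For such a graph, each vertex variable occurs in at least two solutions and each edge variable in exactly one. Hence a symmetry preserves the two kinds of variables and their incidence. The symmetry group is therefore the automorphism group of the graph. ∎

## 7. Conclusion

We showed that a tree network of quasipolynomial width for the feasible set of an ILP is enough to find its whole symmetry group in randomized quasipolynomial time. This includes the symmetries that appear only after integrality is imposed.

The result concerns worst-case complexity. The exponent produced by our estimates is large, and Method 1 is not proposed as a practical replacement for the method of [11]. We also do not claim that the orthogonal array ILPs studied there have small networks.

Two questions remain open. The first is whether Method 1 can be derandomized. The second is whether Theorem 1 extends to read-once branching programs in which different paths may read the variables in different orders.

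## References

[1] M. Agrawal, C. Saha, N. Saxena, Quasi-polynomial hitting-set for set-depth-Δ formulas, STOC 2013.

[2] L. Babai, Graph isomorphism in quasipolynomial time, STOC 2016; arXiv:1512.03547. For the corrected analysis, see H. A. Helfgott, J. Bajpai, D. Dona, arXiv:1710.04574.

[3] D. Bergman, A. A. Cire, W.-J. van Hoeve, J. Hooker, *Decision Diagrams for Optimization*, Springer, 2016.

[4] R. Bödi, K. Herr, M. Joswig, Algorithms for highly symmetric linear and integer programs, Mathematical Programming 137 (2013).

[5] D. Bremner, M. Dutour Sikirić, D. V. Pasechnik, T. Rehn, A. Schürmann, Computing symmetry groups of polyhedra, LMS Journal of Computation and Mathematics 17 (2014).

[6] D. A. Bulutoglu, Parallelizing the branch-and-bound with isomorphism pruning algorithm for classifying orthogonal arrays, arXiv:2604.16271 (2026).

[7] J. Cadney, M. Huber, N. Linden, A. Winter, Inequalities for the ranks of multipartite quantum states, Linear Algebra and its Applications 452 (2014).

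[8] P. J. Cameron, Finite permutation groups and finite simple groups, Bulletin of the London Mathematical Society 13 (1981).

[9] D. Cohen, P. Jeavons, C. Jefferson, K. E. Petrie, B. M. Smith, Symmetry definitions for constraint satisfaction problems, Constraints 11 (2006).

[10] M. Fannes, B. Nachtergaele, R. F. Werner, Finitely correlated states on quantum spin chains, Communications in Mathematical Physics 144 (1992).

[11] A. J. Geyer, D. A. Bulutoglu, K. J. Ryan, Finding the symmetry group of an LP with equality constraints and its application to classifying orthogonal arrays, Discrete Optimization 32 (2019); arXiv:2104.10517.

[12] W. M. Kantor, E. M. Luks, Computing in quotient groups, STOC 1990.

[13] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, Journal of the ACM 46 (1999).

[14] E. M. Luks, Hypergraph isomorphism and structural equivalence of Boolean functions, STOC 1999.

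[15] F. Margot, Symmetric ILP: Coloring and small integers, Discrete Optimization 4 (2007).

[16] F. Margot, Symmetry in integer linear programming, in *50 Years of Integer Programming 1958–2008*, Springer, 2010.

[17] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[18] N. Robertson, P. D. Seymour, Graph minors XIII: The disjoint paths problem, Journal of Combinatorial Theory B 63 (1995).

[19] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, Journal of the ACM 27 (1980).

[20] Á. Seress, *Permutation Group Algorithms*, Cambridge University Press, 2003.

[21] T. Thierauf, The isomorphism problem for read-once branching programs and arithmetic circuits, Chicago Journal of Theoretical Computer Science (1998).
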